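# The Price of Convexity in Random Feature Models: A Sharp Lower Bound for General Convex Regularization and a Nonconvex Regularizer That Breaks It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the output-layer regularizer can achieve in random features (RF) regression with Gaussian inputs and weights in dimension $d$. Let the activation be bounded, odd and Lipschitz, and let the width satisfy $d\le m\le\exp(d^{1-\epsilon})$. We prove that every closed convex regularizer that is independent of the first-layer weights, with ties broken by minimum norm, needs of order $d^k/(\log m)^{k-1}$ samples to learn the part of degree at least $k\ge2$ of a single-index target. No separability, symmetry or smoothness is assumed, and the regularizer may depend on the training data and on the target.

For tanh features, odd polynomial targets of degree $k\ge3$ and $m\ge d^{k+2}$, the elastic net attains this rate. In the same setting, with noiseless labels, we construct a smooth nonconvex regularizer whose global solutions learn the target from only $d+1$ samples. It depends on neither the weights, the data nor the target direction.

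## 1 Introduction

The random features model (Rahimi & Recht, 2007) is a two-layer neural network (NN) with a frozen random first layer. Under ridge regularization it is a kernel method, and it needs about $d^k$ samples to learn a polynomial of degree $k$ (Ghorbani et al., 2021; Mei et al., 2021). This is so even when the polynomial depends on a single direction and has only $d$ unknown parameters.

Bosch et al. (2022) derive learning curves for RF regression with general convex regularization, when sample size, width and dimension are proportional. They motivate this generality in two ways. A general regularizer may model the implicit bias of training, and a penalty such as the elastic net selects neurons, which imitates learning the first layer. We ask how far this program can go. Can a well-chosen regularizer turn a frozen layer into a feature learner?

For convex regularizers and bounded odd activations, the gain at polynomial width is at most polylogarithmic. The cause is not a lack of approximation power, nor the fact that the regularizer cannot see the weights. For tanh features, a nonconvex regularizer that cannot see them either reduces the sample size to $d+1$.

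### 1.1 Main results

- Theorem 4.1 bounds the test error from below for every closed convex regularizer independent of the weights. It holds for bounded odd Lipschitz activations, widths up to $\exp(d^{1-\epsilon})$, and all regularization strengths simultaneously.
- Theorem 4.2 constructs a smooth nonconvex regularizer for tanh features of width $m\ge d^{k+2}$. It learns a given odd polynomial of degree $k\ge3$ in an unknown direction from $d+1$ noiseless samples. Convexity therefore costs a factor of order $(d/\log m)^{k-1}$.
- Proposition 5.1 checks, by a standard argument, that the elastic net attains the rate of Theorem 4.1 for these features and targets.

## 2 Related Works

Precise RF asymptotics were obtained for ridge regression by Mei & Montanari (2022). Their extensions rest on Gaussian equivalence (Hu & Lu, 2023; Montanari & Saeed, 2022; Bosch et al., 2022). These results concern proportional scaling, and they impose regularity on the penalty or delocalization on the solution. Our proofs do not use Gaussian equivalence.

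The known polynomial barriers are approximation bounds for networks of limited width (Yehudai & Shamir, 2019; Ghorbani et al., 2021), or bounds for quadratic penalties (Mei et al., 2021). Neither kind restricts a general penalty once the network can represent the target. Upper bounds for $\ell_p$ penalties appear in Bach (2017), Celentano et al. (2021) and Chen et al. (2023).

Closest in spirit is Celentano & Montanari (2022), who bound the error of permutation-invariant convex penalties for proportional Gaussian designs. Tan et al. (2026) treat separable penalties for rotationally invariant designs. Here the design is nonlinear, the penalty has no invariance, and the gap in sample size is polynomial in $d$.

Several ideas in the proofs have earlier sources. For Gaussian matrices, Lemma A.3 is a form of the Dvoretzky–Milman theorem. Versions for the $\ell_1$ ball and non-Gaussian matrices are due to Litvak et al. (2005) and Guédon et al. (2019). Our use of localized widths follows Chatterjee (2014), and smoothing in place of a net follows PAC-Bayesian arguments such as Oliveira (2016). Lemma B.3 adapts the Venetian blind constructions of Davies (1952) and of Falconer's "digital sundial" theorem (1986); Csörnyei (2001) treats arbitrary measures in the plane. The dimension count in Lemma B.2 follows Sontag (2002).

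## 3 Random Features and Preliminaries

Let $z_1,\dots,z_n$ and $w_1,\dots,w_m$ be independent $\mathcal N(0,I_d)$ vectors, forming the rows of $Z$ and $W$. The network and the feature matrix are
$$f_\theta(z)=\sum_{j=1}^m\theta_j\,\sigma(\langle w_j,z\rangle/\sqrt d),\qquad X_{ij}=\sigma(\langle w_j,z_i\rangle/\sqrt d).$$
The labels are $y_i=f_*(z_i)+\nu_i$, where $f_*(z)=\varphi(\langle u,z\rangle)$ for a fixed unit vector $u$. The noise is i.i.d., centered and independent of $(Z,W)$. Unlike the teacher of Bosch et al., this target does not depend on $W$. Training solves
$$\min_{\theta\in\mathbb R^m}\ \frac1{2n}\|y-X\theta\|_2^2+\lambda g(\theta),\qquad\lambda>0.\tag{1}$$

Fix an integer $k\ge2$ and $\epsilon\in(0,1)$, and put $L=\log m$. We assume the following throughout.

- **A1.** The activation $\sigma$ is bounded, odd, Lipschitz and not identically zero.
- **A2.** The sizes satisfy $n\le d^k$ and $d\le m\le\exp(d^{1-\epsilon})$.
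- **A3.** The link $\varphi$ and the noise law are fixed, and $\varphi(G)$ and $\nu_i$ have finite moments of all orders.

Here $G$ denotes a standard Gaussian variable or vector. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Gaussian $L^2$, so $\|f_\theta-f_*\|^2$ is the excess test error. The orthonormal Hermite polynomials are $h_l$, and $\varphi_{\ge k}$ is the part of the Hermite expansion of $\varphi$ of degree at least $k$. The unit ball of $\mathbb R^m$ is $\mathbb B$. The Gaussian width of a set $T$ is $\omega(T)=\mathbb E\sup_{\theta\in T}\langle\theta,G\rangle$.

## 4 Main results

### 4.1 A Lower Bound for Every Convex Regularizer

**Theorem 4.1.** *Assume A1–A3 and let $\delta>0$. There are $C$ and $d_0$, depending only on $\sigma,\varphi,k,\epsilon,\delta$ and the noise law, such that the following holds for $d\ge d_0$.*

*Let $g:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. It may depend on $u$, $Z$ and $y$, but not on $W$. With probability at least $1-\delta$, for every $\lambda>0$ for which (1) has a solution, the solution $\hat\theta$ of minimum Euclidean norm satisfies*
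$$\|f_{\hat\theta}-f_*\|\ \ge\ \|\varphi_{\ge k}\|-C\sqrt{\frac{(n+d)(\log m)^{k-1}}{d^k}}.\tag{2}$$

For $\varphi=h_k$ and $n=o(d^k/L^{k-1})$, no such regularizer asymptotically beats the zero predictor. For $n=O(d)$, the case $k=2$ shows that none beats the best affine predictor, at any width allowed by A2.

Independence from $W$ cannot be dropped, since $g$ could otherwise force $\theta$ to equal a good approximant of $f_*$. Some tie-breaking rule is also needed, as $g\equiv0$ shows.

#### 4.1.1 Proof Sketch

Consider a sublevel set of $g$, cut to a ball and rescaled. If its Gaussian width is much larger than $\sqrt n$, it already contains an interpolator, so (1) never selects a higher level. The solution therefore lies in a set of normalized width $O(\sqrt n)$ that does not depend on $W$. No point of such a set correlates with the high-degree part of the target.

The interpolation claim is the main difficulty. The entries of a column of $X$ are dependent, their linear combinations may have heavy tails, and the set has no symmetry. We show that each linear combination contains a randomly shifted Gaussian component. Centering the set at its Steiner point then removes the effect of the shifts. The proof is in Appendix A.

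### 4.2 A Nonconvex Regularizer That Needs $d+1$ Samples

**Theorem 4.2.** *Let $\sigma=\tanh$, let $\varphi$ be an odd polynomial of degree $k\ge3$, and let $\nu=0$. Suppose that $n=d+1$ and $d^{k+2}\le m\le\exp(d^{1-\epsilon})$.*

*There are $C^\infty$ functions $g:\mathbb R^m\to[0,\infty)$, depending only on $(d,m,\varphi)$, and numbers $\delta_d\to0$ with the following property. For every unit vector $u$, with probability at least $1-\delta_d$, problem (1) has a global minimizer for every $\lambda>0$, and every global minimizer $\hat\theta$ satisfies*
$$\|f_{\hat\theta}-f_*\|\le\delta_d.$$

This is a statement about sample size. We do not claim that the nonconvex problem can be solved efficiently.

#### 4.2.1 Proof Sketch

The affine space $S=\{\theta:X\theta=y\}$ almost surely determines $X$ up to the order and signs of its rows. Applying $\operatorname{artanh}$ then reveals $ZW^T$, from which one can compute an interpolator $\theta^\circ(S)$ with small test error.

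We next build a fixed compact set $\Theta$ that a typical $S$ meets, and meets only near $\theta^\circ(S)$. Any smooth $g\ge0$ with zero set $\Theta$ proves the theorem. The proof is in Appendix B.

## 5 Regularized Random Features Examples

Theorem 4.1 covers the ridge, LASSO and elastic net penalties of Bosch et al. It also covers group penalties, arbitrary norms, one-sided constraints, and convex penalties designed from $(Z,y)$. The elastic net shows that its rate cannot be improved.

**Proposition 5.1.** *Assume A2–A3. Let $\sigma=\tanh$, let $\varphi$ be an odd polynomial of degree $k\ge3$, and let $m\ge d^{k+2}$. Suppose that $nL^{k-1}/d^k\to\infty$, and choose $\sqrt{L/n}\ll\lambda\ll(L/d)^{k/2}$ and $0\le\lambda'\le1$. Then every solution of (1) with penalty $\lambda\|\theta\|_1+\lambda'\|\theta\|_2^2$ satisfies $\|f_{\hat\theta}-f_*\|\to0$ in probability.*

For example, take $d^5$ tanh features and the noiseless target $h_3(\langle u,z\rangle)$. The best convex regularizer independent of $W$ needs of order $d^3/\log^2d$ samples. A nonconvex one needs $d+1$.

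## 6 Conclusions

For tanh features and odd polynomial single-index targets, enlarging the class of convex penalties cannot improve the order of the elastic net's sample size. Dropping convexity brings the noiseless sample size down to $d+1$. We have not treated activations that are unbounded or not odd, or label noise in Theorem 4.2. It also remains open whether a natural nonconvex penalty gives a polynomial gain.

## References

Bach, F. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

Bosch, D., Panahi, A., Özcelikkale, A., and Dubhashi, D. Double descent in random feature models: Precise asymptotic analysis for general convex regularization. arXiv:2204.02678, 2022.

Celentano, M. and Montanari, A. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.

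Celentano, M., Misiakiewicz, T., and Montanari, A. Minimum complexity interpolation in random features models. arXiv:2103.15996, 2021.

Chatterjee, S. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.

Chen, H., Long, J., and Wu, L. A duality framework for analyzing random feature and two-layer neural networks. arXiv:2305.05642, 2023.

Csörnyei, M. How to make Davies' theorem visible. *Bull. London Math. Soc.*, 2001.

Davies, R. O. On accessibility of plane sets and differentiation of functions of two real variables. *Proc. Cambridge Philos. Soc.*, 1952.

Falconer, K. J. Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.*, 1986.

Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

Guédon, O., Krahmer, F., Kümmerle, C., Mendelson, S., and Rauhut, H. On the geometry of polytopes generated by heavy-tailed random vectors. arXiv:1907.07258, 2019.

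Hu, H. and Lu, Y. M. Universality laws for high-dimensional learning with random features. *IEEE Trans. Inf. Theory*, 2023.

Litvak, A., Pajor, A., Rudelson, M., and Tomczak-Jaegermann, N. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 2005.

Mei, S. and Montanari, A. The generalization error of random features regression: Precise asymptotics and the double descent curve. *Comm. Pure Appl. Math.*, 2022.

Mei, S., Misiakiewicz, T., and Montanari, A. Generalization error of random features and kernel methods: Hypercontractivity and kernel matrix concentration. arXiv:2101.10588, 2021.

Montanari, A. and Saeed, B. Universality of empirical risk minimization. *COLT*, 2022.

Oliveira, R. I. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NIPS*, 2007.

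Sontag, E. D. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.

Tan, B., Yang, A., and Rush, C. Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Yehudai, G. and Shamir, O. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

## A Proof of Theorem 4.1

Constants $c,C$ depend only on the parameters listed in the theorem, and $d$ is large. Let $\Pi_l$ be the projection onto Hermite degree $l$. Besides Hoeffding's inequality and Gaussian concentration, we use the following standard facts (Bakry et al., 2014; Vershynin, 2018, Chapters 7–8).

- **(F1)** For unit vectors $e,e'$, we have $\langle h_l(\langle e,\cdot\rangle),h_{l'}(\langle e',\cdot\rangle)\rangle=\mathbf 1_{l=l'}\langle e,e'\rangle^l$.
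- **(F2)** For Lipschitz $f$, we have $\mathbb E\|\nabla f\|_2^2=\sum_l l\|\Pi_lf\|^2$ and $\mathbb E|f-\mathbb Ef|\le C\,\mathbb E\|\nabla f\|_2$. Hypercontractivity gives $\sum_l2^{-l}\|\Pi_lf\|^2\le\|f\|_{L^{3/2}}^2$.
- **(F3)** (Talagrand.) Let $T\ni0$ lie in the Euclidean ball of radius $2$. If $Y_0=0$ and $\|Y_s-Y_t\|_{\psi_2}\le K\|s-t\|_2$, then $\sup_T|Y_t|\le CK(\omega(T)+x)$ with probability at least $1-2e^{-x^2}$. Adding the origin to a set in this ball raises its width by at most $2$.
- **(F4)** (Sudakov, Fernique.) A set $T$ has a $1/2$-net of size at most $e^{C\omega(T)^2}$, and $\omega(DT)\le\|D\|_{\rm op}\,\omega(T)$.

Put $\hat\sigma_l(s)=\mathbb E[\sigma(sG)h_l(G)]$. Write $x_i=z_i/\sqrt d$, $s_i=\|x_i\|_2$, $r_j=\|w_j\|_2/\sqrt d$ and $\bar w_j=w_j/\|w_j\|_2$. Set $\rho=(\log d)/\sqrt d$ and $\mu=C\sqrt{L/d}$. With probability tending to one, for all $i\ne i'$ and $j\neq j'$,
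$$|s_i-1|\le\rho,\qquad|\langle x_i,x_{i'}\rangle|\le\rho,\tag{3}$$
$$|r_j-1|\le\mu,\qquad|\langle\bar w_j,\bar w_{j'}\rangle|\le\mu,\qquad|\langle\bar w_j,u\rangle|\le\mu.\tag{4}$$
Since $\sigma$ is not a polynomial, we can fix an odd $Q$ with $\hat\sigma_Q(1)\ne0$ and $d^{k}(\mu+2\rho)^{Q-1}\to0$.

Assume $n\ge d$ until the end of the proof. On $\mathbb R^n$, let $\|b\|_\circ=\max(\|b\|_2,\sqrt L\|b\|_\infty)$, with dual norm $\|\cdot\|_*$. Since $L\le n^{1-\epsilon}$,
$$\|a\|_1/\sqrt n\le\|a\|_*\le\|a\|_2.$$
By A3, with probability at least $1-\delta/3$ the data satisfy (3) and $\|y\|_\circ\le C\sqrt n$. We condition on such data. The function $g$ is then fixed, and only $W$ is random.

### A.1 Linear Combinations of the Rows

Fix $a$ with $\|a\|_*=1$. The entries of $X^Ta$ are i.i.d. copies of the symmetric random variable
$$\Phi(w)=\sum_ia_i\sigma(\langle w,x_i\rangle),\qquad w\sim\mathcal N(0,I_d).$$
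Let $\tau^2=\mathbb E\|\nabla\Phi\|_2^2$.

**Lemma A.1.** *(i) $\mathbb P(\Phi\ge c_1\tau)\ge c_1$ for a constant $c_1>0$. (ii) $\mathbb P(\Phi\ge t)\ge e^{-C(1+t^2)}$ for $0\le t\le c\sqrt L$.*

*Proof.* (i) By (F1), (3) and diagonal dominance, for $l\ge Q$,
$$\tfrac12\sum_ia_i^2\hat\sigma_l(s_i)^2\le\|\Pi_l\Phi\|^2\le2\sum_ia_i^2\hat\sigma_l(s_i)^2.\tag{5}$$
Since $\sigma$ is Lipschitz, this gives $\sum_{l\ge Q}l\|\Pi_l\Phi\|^2\le C\|a\|_2^2\le C\|\Pi_Q\Phi\|^2$. Hence (F2) yields $\|\Phi\|\le\tau\le C\|\Phi\|_{L^{3/2}}$. By Hölder's inequality,
$$\|\Phi\|_{L^{3/2}}\le t+\tau\,\mathbb P(|\Phi|>t)^{1/6}.$$
Taking $t$ to be a small multiple of $\tau$ and using symmetry proves (i).

(ii) We shift $w$ in a direction built from nearly independent signs.

*The signs.* Fix an even $q\ge3(k+1)/\epsilon$, and then an integer $J$ with $d^qn^{2q}\rho^J\le d^{-k-1}$ for large $d$. Let $\bar\sigma_s(t)=\mathbb E\,\sigma((t+sG)/\sqrt2)$. This function is odd, and each of its derivatives is bounded uniformly for $s\in[1/2,2]$.

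The derivative $\bar\sigma_1'$ is not a polynomial. Otherwise the bounded odd function $\bar\sigma_1$ would vanish, and so would $\sigma$. By the Hahn–Banach theorem in Gaussian $L^1$, there is a function $\psi$ with $|\psi|\le1$, orthogonal to all polynomials of degree less than $J$, such that
$$2\gamma:=\mathbb E[\psi(G)\bar\sigma_1'(G)]>0.$$

Write $w=(w'+w'')/\sqrt2$ with independent standard Gaussian vectors $w',w''$, and put $G_i=\langle w',x_i\rangle/s_i$. Given $w'$, draw independent signs $e_i$ with means $\psi(G_i)$, independently of $w''$. Let $1\le|I|\le2q$, and let $H$ be a bounded function of $(G_i,e_i)$ for some $i\notin I$. Then
$$\Big|\mathbb E\Big[H\prod_{l\in I}e_l\Big]\Big|\le C\|H\|_\infty\,\rho^J.\tag{6}$$
To see this, average over the signs and pick $l\in I$. The projection of $G_l$ onto the span of the other Gaussians involved has standard deviation at most $C\rho$. By (F1), the conditional mean of $\psi(G_l)$ given them has $L^2$ norm at most $(C\rho)^J$.

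*The shift.* Choose $b$ with $\|b\|_\circ\le1$, $\langle a,b\rangle=1$ and $a_ib_i\ge0$ for all $i$. Let $v=\sum_lb_le_lx_l$ and $1\le\beta\le c\sqrt L$. Then
$$\mathbb E\,\sigma(\langle w+\beta v/\sqrt2,x_i\rangle)=\mathbb E\,\bar\sigma_{s_i}(Y_i+\beta U_i),$$
where $Y_i=s_iG_i+\beta b_is_i^2e_i$ and $U_i=\sum_{l\ne i}b_le_l\langle x_l,x_i\rangle$.

Let $M_{i,r}$ be the $r$-th moment that $U_i$ would have under independent uniform signs. It vanishes for odd $r$ and is at most $C\rho^r$ for even $r\le q$. Expanding $U_i^r$ and using (6) gives
$$\mathbb E[HU_i^r]=\mathbb E[H]\,M_{i,r}+O(n^r\rho^J).$$
Since $\beta\rho\le d^{-\epsilon/3}$, Taylor's formula yields
$$\mathbb E\,\bar\sigma_{s_i}(Y_i+\beta U_i)=\sum_{r<q,\ r\text{ even}}\frac{\beta^rM_{i,r}}{r!}\,\mathbb E\,\bar\sigma_{s_i}^{(r)}(Y_i)+O(d^{-k-1}).$$
For even $r$, oddness gives $\mathbb E\,\bar\sigma_{s_i}^{(r)}(s_iG_i)=0$, so $\mathbb E\,\bar\sigma_{s_i}^{(r)}(Y_i)=O(\beta|b_i|)$. Expanding the term $r=0$ to first order, the right side becomes
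$$\beta b_i\big(2\gamma+o(1)+O(\beta|b_i|)\big)+O(d^{-k-1}).$$
Multiply by $a_i$ and sum. Since $\beta|b_i|\le c$ and $\|a\|_1\le\sqrt n$, a small enough $c$ gives $\mathbb E\,\Phi(w+\beta v/\sqrt2)\ge\frac32\gamma\beta$.

*The cost of the shift.* Let $V=\|v\|_2^2-\sum_lb_l^2s_l^2$. Under uniform signs, $V$ is a quadratic chaos of variance at most $2\rho^2$, so its $q$-th moment is at most $C\rho^q$. By (6), $\mathbb EV^q\le Cd^{-k-1}$ under the actual signs. Hence $\mathbb P(\|v\|_2>2)\le Cd^{-k-1}$.

Redefine $v=0$ on this event. Since $|\Phi|\le C\sqrt n$, the expectation above remains at least $\gamma\beta$. The likelihood ratio $\Lambda=\exp(\beta\langle v,w''\rangle-\beta^2\|v\|_2^2/2)$ therefore satisfies
$$\mathbb E\Lambda=1,\qquad\mathbb E[\Lambda\Phi(w)]\ge\gamma\beta,\qquad\mathbb E\Lambda^4\le e^{24\beta^2}.$$
Take $\beta=\max(1,(t+1)/\gamma)$. Then
$$1\le\mathbb E[\Lambda\Phi\mathbf 1_{\Phi>t}]\le\tau e^{6\beta^2}\,\mathbb P(\Phi>t)^{1/4}.$$
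This proves (ii) for $t>c_1\tau$. For $t\le c_1\tau$, use (i). ∎

Let $\bar G$ denote $G$ clipped, coordinatewise, to $[-2\sqrt L,2\sqrt L]$.

**Lemma A.2.** *There are constants $p,\kappa\in(0,1)$ such that $\Phi$ has the law of $b+D(\kappa\bar G+R)$. Here $(b,D)$ is independent of $G$, the variable $D$ is Bernoulli$(p)$, $|R|\le2$, and $\mathbb E[R\mid b,D,G]=0$.*

*Proof.* For $l\in\mathbb Z$, let $I_l=[l,l+1)$, $p_l=\mathbb P(\Phi\in I_l)$ and $q_l=\mathbb P(\Phi\ge|l|+1)$. Apply the $L^1$ inequality in (F2) to $\Phi$ clipped to $[l,l+1]$. It gives $q_l\le C\,\mathbb E[\|\nabla\Phi\|_2\mathbf 1_{\Phi\in I_l}]$. By Cauchy–Schwarz,
$$\sum_{l:\,q_l>0}q_l^2/p_l\le C\tau^2.\tag{7}$$

Let $\mathcal J$ be the set of integers $i$ with $|i|\le c_1\tau/2$, so that $|\mathcal J|\ge c\tau$. For $i\in\mathcal J$ and any $l$, either $|l|+1\le c_1\tau$ or $|l|+1\le2|l-i|+2$. Lemma A.1 therefore gives $q_l\ge e^{-C(1+(l-i)^2)}$ whenever $|l-i|\le c_2\sqrt L$, for a small constant $c_2$. By (7), for a large constant $C_1$,
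$$\sum_{i\in\mathcal J}\ \sum_{|l-i|\le c_2\sqrt L}\frac{e^{-C_1(l-i)^2}}{p_l}\le C\tau^2.$$
So there is a subset $\mathcal J'$, containing at least half of $\mathcal J$, such that
$$p_l\ge\frac c\tau\,e^{-C_1(l-i)^2}\qquad\text{for }i\in\mathcal J',\ |l-i|\le c_2\sqrt L.\tag{8}$$

Draw $i$ uniformly from $\mathcal J'$, independently of $G$, and put $x=i+\kappa\bar G$. If $x\in I_l$, draw $\xi$ from the mixture of the laws of $\Phi$ conditioned on $I_{l-1}$ and on $I_{l+1}$ that has mean $x$. Then $|\xi-x|\le2$.

The cell $I_l$ is used only if $\kappa|\bar G|\ge|l-i|-2$. For small $\kappa$, this has probability at most $Ce^{-(C_1+1)(l-i)^2}$, and it is impossible when $|l-i|>c_2\sqrt L$. By (8), $\mathbb P(\xi\in E)\le C\,\mathbb P(\Phi\in E)$ for every Borel $E\subset I_l$, and hence for every Borel $E$.

Thus the law of $\Phi$ is a mixture of the law of $\xi$, with a constant weight $p$, and some remainder. If $D=1$, put $b=i$ and $R=\xi-x$. If $D=0$, draw $b$ from the remainder and put $R=0$. ∎

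### A.2 Sets of Large Width Interpolate

**Lemma A.3.** *Let $T\subset\mathbb B$ be a fixed compact convex set with $\omega:=\omega(T)\ge A\sqrt n$, and let $y'$ be fixed with $\|y'\|_\circ\le C\sqrt n$. For large $A$, we have $\mathbb P(y'\notin XT)\le C/A$, with $C$ independent of $A$.*

*Proof.* Let $\theta(G)$ maximize $\langle\theta,G\rangle$ over $T$, and let $\bar\theta=\mathbb E\,\theta(G)\in T$ be the Steiner point. The function
$$N(x)=\max_{\theta\in T}\langle\theta-\bar\theta,x\rangle$$
is nonnegative, sublinear and 2-Lipschitz.

*One direction.* We claim that, for a constant $c_0>0$ and every $a$ with $\|a\|_*=1$,
$$\mathbb P\big(N(X^Ta)\le c_0\omega\big)\le3e^{-c_0\omega^2}.\tag{9}$$
Apply Lemma A.2 in each coordinate to represent $X^Ta$ as $b+D\odot(\kappa\bar G+R)$.

Let $\beta_j=\mathbb E[\theta_j(G)\bar G_j]$. Then $\sum_j\beta_j^2\le1$ and $\sum_j\beta_j\ge\omega-\mathbb E\|G-\bar G\|_2\ge\omega-1$. By Hoeffding's inequality, $\sum_jD_j\beta_j\ge p\omega/2$ outside an event of probability $e^{-c\omega^2}$.

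Since $\theta(G)-\bar\theta$ is centered, for every value of $(b,D)$,
$$\mathbb E_GN(b+\kappa D\odot\bar G)\ge\mathbb E_G\langle\theta(G)-\bar\theta,\ b+\kappa D\odot\bar G\rangle=\kappa\sum_jD_j\beta_j.$$
Gaussian concentration then gives $N(b+\kappa D\odot\bar G)\ge\kappa p\omega/4$ outside a further event of probability $e^{-c\omega^2}$.

Finally, condition on $(b,D,G)$ and let $\theta$ attain this maximum. By Hoeffding's inequality, $\langle\theta-\bar\theta,D\odot R\rangle\ge-\kappa p\omega/8$ outside an event of probability $e^{-c\omega^2}$. This proves (9).

*All directions.* Let
$$\mathcal B=\{a:\ 1/2\le\|a\|_*\le2,\ N(X^Ta)\le c_0\omega/2\}.$$
This set lies in the $\ell_1$ ball of radius $2\sqrt n$. So (9) and Fubini's theorem give $\mathbb E\operatorname{vol}\mathcal B\le3(4e/\sqrt n)^ne^{-c_0\omega^2}$.

Let $\zeta$ be uniform on the cube $\{\|\zeta\|_\infty\le1/(A\sqrt n)\}$, and put $M=\mathbb E_\zeta N(X^T\zeta)$. By Hoeffding's inequality in $\zeta$, the quantity $V(\zeta)=\mathbb E_W\exp(cA^2(X^T\zeta)_1^2)$ has mean at most $2$. Given $\zeta$, the entries of $X^T\zeta$ are i.i.d. and symmetric. By Jensen's inequality their $\psi_2$ norm is at most $C\sqrt{V(\zeta)}/A$. Hence (F3) gives $\mathbb EM\le C\omega/A$.

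The entries of $X\bar\theta$ are sub-Gaussian, so $\mathbb E\|X\bar\theta\|_\circ\le C(\sqrt n+\sqrt{L\log n})\le C\sqrt n$. By Markov's inequality, with probability at least $1-C/A$,
$$M\le c_0\omega/8,\qquad\|y'-X\bar\theta\|_\circ\le c_0\omega/4.\tag{10}$$

Suppose that (10) holds and $y'\notin XT$. By separation, some $a$ with $\|a\|_*=1$ satisfies
$$N(X^Ta)\le\langle a,y'-X\bar\theta\rangle\le c_0\omega/4.$$
By sublinearity, $a+\zeta\in\mathcal B$ for at least half of the cube. Thus $\operatorname{vol}\mathcal B\ge\frac12(2/(A\sqrt n))^n$. This has probability at most $6(2eA)^ne^{-c_0A^2n}$, which is below $1/A$ for large $A$. ∎

Fix $A\ge1$ so that the probability in Lemma A.3 is at most $\delta/3$. Constants may now depend on $A$.

### A.3 Sets of Small Width Do Not Learn

We may assume $\varphi_{\ge k}\ne0$. Let $F(z)=\varphi_{\ge k}(\langle u,z\rangle)/\|\varphi_{\ge k}\|$ and $\varepsilon_n=\sqrt{nL^{k-1}/d^k}$.

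**Lemma A.4.** *Let $T\subset\mathbb B$ be fixed, with $\omega(T)\le3A\sqrt n$. With probability at least $1-\delta/3$:*

*(i) $|\langle f_\theta,F\rangle|\le C\varepsilon_n$ for all $\theta\in T$;*

*(ii) $\|f_\theta\|\ge c$ for all unit vectors $\theta\in T$.*

*Proof.* (i) Let $(\alpha_l)_{l\ge k}$ be the Hermite coefficients of $\varphi_{\ge k}/\|\varphi_{\ge k}\|$, and put $t_j=\langle\bar w_j,u\rangle$. By (F1),
$$\langle f_\theta,F\rangle=\sum_j\theta_jY_j,\qquad Y_j=\sum_{l\ge k}\alpha_l\hat\sigma_l(r_j)t_j^l.$$
The $Y_j$ are i.i.d. and symmetric, and $|Y_j|\le\|\sigma\|_\infty|t_j|^k$. On (4) they equal $Y_j\mathbf 1_{|t_j|\le\mu}$, whose $\psi_2$ norm is at most $C\mu^{k-1}/\sqrt d$. Now apply (F3).

(ii) Discard the vectors of $T$ that are not unit vectors. Condition on radii $r_j$ that satisfy (4). The directions $\bar w_j$ remain independent and uniform.

Let $D=\operatorname{diag}(\hat\sigma_Q(r_j)/\hat\sigma_Q(1))$, whose entries are $1+o(1)$, and let $\Gamma_{jl}=\langle\bar w_j,\bar w_l\rangle^Q$. By (F1),
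$$\|f_\theta\|^2\ge\hat\sigma_Q(1)^2\,(D\theta)^T\Gamma(D\theta).$$
By (F4), $T'=DT$ has width at most $C\sqrt n$ and a $1/2$-net $\mathcal N\subset T'$ of size at most $e^{Cn}$.

Let $\chi(t)$ be the $Q$-th power of $t$ clipped to $[-\mu,\mu]$. This function is odd and $Q\mu^{Q-1}$-Lipschitz. On (4) we have $\Gamma=I+E$, where $E_{jl}=\chi(\langle\bar w_j,\bar w_l\rangle)\mathbf 1_{j\ne l}$. For a uniformly random subset $\mathcal I$ of the indices,
$$\theta^TE\theta'=4\,\mathbb E_{\mathcal I}\sum_{j\in\mathcal I}\theta_jH_{\theta'}(\bar w_j),\qquad H_{\theta'}(w)=\sum_{l\notin\mathcal I}\theta_l'\,\chi(\langle w,\bar w_l\rangle).$$

Fix $\mathcal I$. On the unit ball of $\mathbb R^d$, the process $H_{\theta'}$ has sub-Gaussian increments with constant $C\mu^{Q-1}$. By (F3), a union bound and $n\ge d$, the quantity $H^*=\max_{\theta'\in\mathcal N}\sup_w|H_{\theta'}(w)|$ has mean at most $C\mu^{Q-1}\sqrt n$.

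Given $(\bar w_l)_{l\notin\mathcal I}$, the variables $H_{\theta'}(\bar w_j)$ for $j\in\mathcal I$ are independent, symmetric and bounded by $H^*$. A second use of (F3) and the union bound gives
$$\mathbb E\sup_{\theta\in T',\,\theta'\in\mathcal N}|\theta^TE\theta'|\le C\mu^{Q-1}n\to0.$$
So, with probability tending to one, every $\theta\in T'$ and its nearest net point $\theta'$ satisfy $\theta^T\Gamma\theta'\ge3/4$ and $\theta'^T\Gamma\theta'\le2$. Since $\Gamma$ is positive semidefinite, Cauchy–Schwarz gives $\theta^T\Gamma\theta\ge1/4$. ∎

### A.4 Completing the Proof

Call a closed convex set $K$ *wide* if, for some $r\ge1$, the set $K\cap r\mathbb B$ is nonempty and $\omega(K\cap r\mathbb B)>Ar\sqrt n$. By Lemma A.3 with $y'=y/r$, a wide set contains an interpolator with probability at least $1-\delta/3$.

The closure of an increasing union of sets that are not wide is not wide. This follows from monotone convergence at a radius $r'>r$, on letting $r'\downarrow r$.

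*Step 1: locating the solutions.* Let $K_t=\{g\le t\}$ and $t^*=\inf\{t:K_t\text{ is wide}\}$. If $t^*=+\infty$, let $K$ be the closure of the domain of $g$.

Otherwise, by monotonicity in $t$, with probability at least $1-\delta/3$ every $K_t$ with $t>t^*$ contains an interpolator. Comparing objective values in (1) shows that every solution, for every $\lambda$, then has $g(\hat\theta)\le t^*$. If $t^*=-\infty$ or $K_{t^*}=\emptyset$, there are no solutions and we are done. If $K_{t^*}$ is not wide, take $K=K_{t^*}$. This covers the case $t^*>\inf g$, because convexity then makes $K_{t^*}$ the closure of $\bigcup_{t<t^*}K_t$.

The remaining case is that $K_{t^*}=\arg\min g$ is wide. Apply the preceding argument instead to the function $\tilde g$ that equals $\|\theta\|_2^2$ on $\arg\min g$ and $+\infty$ elsewhere. Its critical level is finite. Since $\tilde g$ has a unique minimizer, its critical sublevel set $K$ is not wide. On the corresponding event, the solutions of (1) are exactly the interpolators in $\arg\min g$, and the one of minimum norm lies in $K$.

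In all cases we have a fixed set $K$ that is not wide and that, with probability at least $1-\delta/3$, contains $\hat\theta$ for every $\lambda$.

*Step 2: bounding the error on $K$.* Put $R(\theta)=\max(1,\|\theta\|_2)$. Let $\theta_1$ be the point of $K$ of minimum norm, and put $r=R(\theta_1)$. For $\theta\in K$, let $s=r/R(\theta)\in(0,1]$. Then $\theta'=(1-s)\theta_1+s\theta$ lies in $K\cap2r\mathbb B$, and
$$\theta/R(\theta)=\theta'/r-(1-s)\theta_1/r.$$
So $T=\{\theta/R(\theta):\theta\in K\}$ has width at most $2A\sqrt n+1$. By Lemma A.4, all $\theta\in K$ satisfy
$$|\langle f_\theta,F\rangle|\le C\varepsilon_nR(\theta)\le C\varepsilon_n(1+\|f_\theta\|).$$
If $\|f_\theta\|\ge2\|\varphi\|$, then (2) is immediate. Otherwise,
$$\|f_\theta-f_*\|\ge\langle f_*-f_\theta,F\rangle\ge\|\varphi_{\ge k}\|-C\varepsilon_n.$$

If $n<d$, define wideness with $d$ in place of $n$, and apply Lemma A.3 after adding $d-n$ independent samples. An interpolator of the enlarged sample interpolates the original one, so both steps are unchanged. ∎

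## B Proof of Theorem 4.2

In Appendices B and C, $\sigma=\tanh$ and $\varphi(x)=\sum_{l\le k,\ l\text{ odd}}\varphi_lx^l$.

### B.1 Approximating the Target

For odd $l$, the number $\gamma_l=\mathbb E\tanh^{(l)}(G)$ is nonzero. Indeed, $\tanh'=\operatorname{sech}^2$ has a positive Fourier transform, and $\gamma_l$ is a nonzero multiple of its integral against $\xi^{l-1}e^{-\xi^2/2}$.

Put $\beta^2=L/(k^2(k+2))$ and $h=\beta/\sqrt d$, and define
$$\alpha(x)=\sum_l\frac{\varphi_l}{\gamma_lh^l}\sum_{r=0}^l(-1)^{l-r}\binom lr e^{r\beta x-r^2\beta^2/2},\qquad\theta^0_j=\frac{\alpha(\langle w_j,u\rangle)}m.$$
Let $\bar\alpha$ be the same sum with every coefficient replaced by its absolute value.

**Lemma B.1.** *We have $\mathbb E\|f_{\theta^0}-f_*\|^2\to0$, $\ \mathbb E\|\theta^0\|_2^2\to0$, and $\mathbb E\|\theta^0\|_1\le\mathbb E\bar\alpha(G)\le C(d/L)^{k/2}$.*

*Proof.* Each exponential has Gaussian mean one, which gives the last claim. Since $d^k\le m^{k/(k+2)}$,
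$$\mathbb E\|\theta^0\|_2^2=\frac{\mathbb E\alpha(G)^2}m\le\frac{Cd^ke^{k^2\beta^2}}m\le Cm^{-1/(k+2)}.$$
The same quantity bounds the variance of $f_{\theta^0}(z)$ over $W$, for every $z$.

For the mean, put $x=\langle u,z\rangle$, $s=\|z\|_2/\sqrt d$ and $\Psi_s(t)=\mathbb E\tanh(t+sG)$. The $r$-th exponential shifts $w_j$ by $r\beta u$. The mean value theorem for finite differences then gives
$$\mathbb E_Wf_{\theta^0}(z)=\sum_l\frac{\varphi_l}{\gamma_lh^l}\sum_r(-1)^{l-r}\binom lr\Psi_s(rhx)=\sum_l\varphi_lx^l\big(1+O(|s-1|+h|x|)\big).$$
Its $L^2$ distance from $f_*$ tends to zero. ∎

### B.2 The Solution Space Determines a Good Interpolator

Recall that $n=d+1$. Call $Z$ *generic* if it has rank $d$, its rows are linearly independent over $\mathbb Q$, and its left null vector has no zero entry. This holds almost surely.

**Lemma B.2.** *Let $Z$ be generic and $m>n^2+n$. For almost every $W$, the matrix $X$ has rank $n$ and the following holds. If $M$ is invertible and $MX$ is the feature matrix of some $(Z',W')$ with $Z'$ generic, then $M$ is a signed permutation matrix.*

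*Proof.* Let $\xi_l(w)=\tanh(\langle w,z_l\rangle/\sqrt d)$. Distinct monomials in the functions $\exp(2\langle w,z_l\rangle/\sqrt d)$ have distinct frequencies. Hence these functions, and therefore $\xi_1,\dots,\xi_n$, are algebraically independent on every open set. Since the $\xi_l$ are analytic and linearly independent, $X$ has rank $n$ almost surely.

For $\ell\in\mathbb R^n$, consider the analytic function
$$H(M,\ell,w)=\sum_i\ell_i\operatorname{artanh}\big((M\xi(w))_i\big)$$
on the open set where it is defined. Fix multi-indices $\iota_1,\dots,\iota_m$. The triples $(M,\ell,W)$ satisfying
$$\partial_w^{\iota_j}H(M,\ell,w_j)=0,\qquad\nabla_w\partial_w^{\iota_j}H(M,\ell,w_j)\ne0\qquad(j\le m)$$
form a manifold of dimension $n^2+n+md-m<md$. Its projection to $W$ is a null set. Remove these countably many null sets. For any remaining $W$, if $H(M,\ell,\cdot)$ vanishes at every $w_j$, then it vanishes to infinite order at some $w_j$, and hence on an open set.

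Now let $MX$ be as in the statement, and let $\ell$ be the left null vector of $Z'$. Then $H(M,\ell,w_j)=0$ for all $j$. Differentiating on the resulting open set gives
$$\sum_i\ell_i\,\frac{\sum_lM_{il}(1-\xi_l^2)z_l}{1-(M\xi)_i^2}=0.$$
By algebraic independence, this is an identity of rational functions in free variables $\xi_1,\dots,\xi_n$.

The $2n$ factors $1\pm(M\xi)_i$ are pairwise nonproportional, and every $\ell_i$ is nonzero. So $1-(M\xi)_i^2$ divides each coordinate of $\sum_lM_{il}(1-\xi_l^2)z_l$. Some coordinate is a nonzero quadratic without mixed terms. Therefore row $i$ of $M$ has exactly one nonzero entry $M_{il}$. Moreover $1-M_{il}^2\xi_l^2$ is proportional to $1-\xi_l^2$, so $M_{il}=\pm1$. ∎

Let $P=\operatorname{artanh}X=ZW^T/\sqrt d$. Almost surely, $t=Zu$ is the only vector in the range of $P$ with $\varphi(t_i)=y_i$ for all $i$. Indeed, the first $d$ equations leave finitely many candidates $u'$. For $u'\ne u$, the polynomial $\varphi(\langle u',z\rangle)-\varphi(\langle u,z\rangle)$ is nonzero because $k$ is odd, so it almost surely does not vanish at $z_{d+1}$.

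With $P^+$ the pseudoinverse, define
$$v=\frac m{\sqrt d}P^+t=W(W^TW/m)^{-1}u,\qquad\theta^1_j=\frac{\alpha(v_j)}m.$$
Let $\theta^\circ$ be the orthogonal projection of $\theta^1$ onto $S=\{\theta:X\theta=y\}$.

*The vector $\theta^\circ$ is a function of $S$.* Outside a null set, two instances with the same $S$ satisfy $(X',y')=M(X,y)$ for an invertible $M$. By Lemma B.2, $M$ is a signed permutation. Since $\operatorname{artanh}$ and $\varphi$ are odd, $P'=MP$ and $t'=Mt$. So the two instances have the same $v$ and the same $\theta^\circ$. Applying this to two conditionally independent instances given $S$ shows that $\theta^\circ$ is almost surely a Borel function of $S$.

*Its error vanishes.* With probability tending to one, $\|W^TW/m-I\|_{\rm op}\le C\sqrt{d/m}$ and (4) holds. Then $|v_j-\langle w_j,u\rangle|\le Cd/\sqrt m$ for all $j$. Since $m\ge d^{k+2}$,
$$\|\theta^1-\theta^0\|_1\le\frac{C\beta d}{\sqrt m}\cdot\frac1m\sum_j\bar\alpha(\langle w_j,u\rangle)=O_P(L^{(1-k)/2})=o_P(1).$$
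We have $|f_\theta|\le\|\theta\|_1$, and $\theta^0$ is independent of $Z$. So Lemma B.1 gives $\|f_{\theta^1}-f_*\|=o_P(1)$ and $\|y-X\theta^1\|_2=o_P(\sqrt d)$.

By (5), $\mathbb E_W[XX^T/m]\succeq cI$. The deviation from this mean is $O_P(n/\sqrt m)$ in Frobenius norm. Thus $\|\theta^\circ-\theta^1\|_2=o_P(\sqrt{d/m})$. Every $f_\theta$ has mean zero, so (F2) gives $\|f_\theta\|\le\|W\|_{\rm op}\|\theta\|_2/\sqrt d$. It follows that
$$\|f_{\theta^\circ}-f_*\|\to0\quad\text{in probability}.\tag{11}$$

### B.3 Encoding the Interpolator in a Fixed Set

Let $\mathcal S$ be the manifold of affine subspaces of codimension $n<m$ in $\mathbb R^m$.

**Lemma B.3.** *Let $\mathsf P$ be any Borel probability measure on $\mathcal S$, and let $\vartheta$ be a Borel map with $\vartheta(S)\in S$ almost surely. For every $\delta>0$ there is a compact $\Theta\subset\mathbb R^m$ such that*
$$\mathsf P\{S:\ \emptyset\ne S\cap\Theta\subset\vartheta(S)+\delta\mathbb B\}\ge1-\delta.$$

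*Proof.* We first prove a local statement.

*Claim.* Let $\theta_0\in S_0$, let $\mathcal V$ be a neighborhood of $S_0$, and let $r>0$. There is an open neighborhood $\mathcal U$ of $S_0$ with the following property. For every $\eta>0$, some compact $\Theta\subset\theta_0+r\mathbb B$ meets every $S\in\mathcal U$ and satisfies $\mathsf P\{S\notin\mathcal V:S\cap\Theta\ne\emptyset\}\le\eta$.

Use orthonormal coordinates $(p,q)\in\mathbb R^n\times\mathbb R^{m-n}$ in which $\theta_0=0$ and $S_0=\{p=0\}$. Each $S$ has the form $\{Y\theta=c\}$, where $Y=(Y_1,Y_2)$ has orthonormal rows. After decreasing $r$, every $S$ that meets $r\mathbb B$ and has $\|Y_2\|_{\rm op}<r$ lies in $\mathcal V$. Let $\mathcal F$ be the compact set of matrices $Y$ with orthonormal rows and $\|Y_2\|_{\rm op}\ge r$.

*A path of slopes.* For $Y\in\mathcal F$, the polynomial $A\mapsto\det(Y_1+Y_2A)$ takes both signs. To see this, use surjectivity of $Y$ to choose $A$ with $M=Y_1+Y_2A$ invertible. Choose $v$ with $e=M^{-1}Y_2v\ne0$. Then
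$$\det(M+tY_2ve^T)=(1+t\|e\|_2^2)\det M.$$
By compactness, finitely many matrices $A$ exhibit both signs for every $Y\in\mathcal F$. Join them by a polygonal path, on which $\|A\|_{\rm op}\le R$ for some $R\ge1$. Every one of these determinants vanishes somewhere on the path.

Let $A_0,\dots,A_N$ be equally spaced points of the path. In the rest of the proof of the claim, constants may depend on everything except $N$ and $\eta$. For each $Y\in\mathcal F$ there is an index $t$ with
$$|\det(Y_1+Y_2A_t)|\le C/N.\tag{12}$$

*The blinds.* A *slat* of slope $A$ and size $h$ is a set $\{x+(p,Ap):\|p\|_\infty\le h\}$. Its base volume is $(2h)^n$. Let $\Theta_0\subset(r/3)\mathbb B$ be one slat of slope $A_0$ and size $h_0$, centered at the origin.

For $\|B\|_{\rm op}\le1/(2R)$, put $\pi_B(p,q)=p+Bq$. Since $\|(I+BA_{t+1})^{-1}\|_{\rm op}\le2$, there is a constant $C_2$ such that
$$(I+BA_t)[-1,1]^n\subset(1+C_2/N)(I+BA_{t+1})[-1,1]^n.\tag{13}$$
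To obtain $\Theta_{t+1}$, cut each slat of $\Theta_t$ into small congruent slats. Replace each piece by the slat with the same center, slope $A_{t+1}$, and size larger by the factor $1+C_2/N$. The total base volume stays bounded by a constant. By (13), $\pi_B\Theta_{t+1}\supset\pi_B\Theta_t$. Hence $\pi_B\Theta_N$ contains the ball of radius $h_0/2$ about the origin.

It remains to choose how fine the cuts are. Once $\Theta_t$ is built, pick $\rho_t>0$ with $\rho_0\le r/3$ and $\rho_t\le\rho_{t-1}/2$. Take it so small that, for all $Y\in\mathcal F$, the $\rho_t$-neighborhood of $Y\Theta_t$ has volume at most $1/N$ plus the sum of the volumes of the images of the slats. This is possible because these images are finitely many parallelepipeds of bounded diameter.

Then cut so finely that $\Theta_{t+1}$ lies within $\rho_t/2$ of $\Theta_t$. It follows that $\Theta_N$ lies within $\rho_t$ of $\Theta_t$ for every $t$. By (12),
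$$\operatorname{vol}(Y\Theta_N)\le C/N\qquad\text{for all }Y\in\mathcal F.$$

*A random translation.* Let $\mathcal U$ consist of the subspaces $\{\pi_B\theta=c\}$ with $\|B\|_{\rm op}<1/(2R)$ and $\|c\|_2<h_0/4$. This neighborhood does not depend on $N$. Let $\zeta$ be uniform in the ball of radius $\min(h_0/8,r/3)$. Then $\Theta_N+\zeta$ lies in $r\mathbb B$ and meets every $S\in\mathcal U$.

A subspace $\{Y\theta=c\}\notin\mathcal V$ meets $\Theta_N+\zeta$ only if $Y\in\mathcal F$ and $Y\zeta\in c-Y\Theta_N$. The density of $Y\zeta$ is bounded by a constant, so this has probability at most $C/N$. For large $N$, Fubini's theorem provides a value of $\zeta$ that proves the claim.

*Gluing.* By Lusin's theorem, there is a compact $\mathcal C\subset\mathcal S$ of measure at least $1-\delta/2$ on which $\vartheta$ is continuous and $\vartheta(S)\in S$. For each $S_0\in\mathcal C$, choose $\mathcal V$ so that $\|\vartheta(S)-\vartheta(S_0)\|_2\le\delta/2$ on $\mathcal V\cap\mathcal C$. Apply the claim with $\theta_0=\vartheta(S_0)$ and $r=\delta/2$.

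Finitely many of the resulting neighborhoods, say $\mathcal U_1,\dots,\mathcal U_J$, cover $\mathcal C$. Take the corresponding compact sets with $\eta=\delta/(2J)$, and let $\Theta$ be their union. Every $S\in\mathcal C$ meets $\Theta$. Outside a set of measure $\delta/2$, it meets the $i$-th piece only if $S\in\mathcal V_i$. In that case the piece lies within $\delta$ of $\vartheta(S)$. ∎

### B.4 Completing the Proof

Take $u$ to be the first coordinate vector. Apply Lemma B.3 to the law of $S$, with $\vartheta(S)=\theta^\circ$ and $\delta=1/m$. Every closed set is the zero set of a nonnegative $C^\infty$ function. Let $g$ be such a function for $\Theta$.

If $S\cap\Theta\ne\emptyset$, the minimum of (1) is zero for every $\lambda>0$, and the minimizers are exactly the points of $S\cap\Theta$. With probability at least $1-1/m$ this is the case, and every minimizer satisfies
$$\|f_{\hat\theta}-f_{\theta^\circ}\|\le\|\hat\theta-\theta^\circ\|_1\le m^{-1/2}.$$
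The conclusion follows from (11). A simultaneous rotation of $u$, the $z_i$ and the $w_j$ preserves $X$, $y$ and the test error of every $\theta$. So the same $g$ works for every $u$. ∎

## C Proof of Proposition 5.1

Since $|X_{ij}|\le1$, symmetrization, contraction and the maximal inequality for $m$ sub-Gaussian variables give
$$\frac{\|X^T\nu\|_\infty}n+\sup_{\|\theta\|_1\le1}\Big|\frac1n\sum_i|f_\theta(z_i)|-\|f_\theta\|_{L^1}\Big|=O_P\big(\sqrt{L/n}\big)=o_P(\lambda).\tag{14}$$
Compare the objective at $\hat\theta$ and at $\theta^0$, and write $\|\cdot\|_n$ for the empirical $L^2$ norm. With probability tending to one,
$$\tfrac12\|f_{\hat\theta}-f_*\|_n^2+\tfrac\lambda2\|\hat\theta\|_1\le\tfrac12\|f_{\theta^0}-f_*\|_n^2+\tfrac{3\lambda}2\|\theta^0\|_1+\|\theta^0\|_2^2.$$
The right side is $o_P(1)$ by Lemma B.1. Hence $\theta=\hat\theta-\theta^0$ satisfies $\|f_\theta\|_n=o_P(1)$ and $\|\theta\|_1=o_P(1/\lambda)$. By (14), $\|f_\theta\|_{L^1}=o_P(1)$.

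It remains to pass from $L^1$ to $L^2$. Since $1/\lambda\le d^{k/2}$, we have $\|\theta\|_1^2\mu^Q=o_P(1)$. By (F1) and (4),
$$\sum_{l\ge Q}\|\Pi_lf_\theta\|^2\le\|\theta\|_2^2+o_P(1),\qquad\|\Pi_Qf_\theta\|^2\ge c\|\theta\|_2^2-o_P(1).$$
Therefore (F2) and Hölder's inequality give
$$\|f_\theta\|^2\le C\|f_\theta\|_{L^{3/2}}^2+o_P(1)\le C\|f_\theta\|_{L^1}^{2/3}\|f_\theta\|^{4/3}+o_P(1).$$
Thus $\|f_\theta\|\to0$ in probability, and Lemma B.1 completes the proof. ∎
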